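\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{algorithm}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sse}{\subseteq}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}

\title{Computing Non-Adaptive Strategies for Budgeted Stochastic Probing:\\
Subadditive Functions and Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

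\begin{abstract}
Suppose we have $n$ elements with independent random values, and a budget with which to probe some of them. Our reward is a monotone subadditive function of the values we uncover. For XOS functions and monotone norms, and for all subadditive functions of $0/1$ values, some non-adaptive strategy is now known to be within a polylogarithmic factor of the best adaptive one. But the proofs start from the optimal decision tree, which we cannot compute. Can a good strategy be found efficiently?

We show that it can, whenever the deterministic problem can be approximated. Given an $\alpha$-approximation algorithm for deterministic budgeted maximization and a $\beta$-approximate value oracle, we compute in randomized polynomial time a non-adaptive strategy within a factor $O(\alpha\beta\log^3 n/(\log\log n)^2)$ of the best adaptive one. Value and demand queries make $\alpha$ and $\beta$ constant. All three logarithms are needed: even for XOS functions under a cardinality constraint, $2^{n^{1/7}}$ such queries cannot approximate the best \emph{non-adaptive} strategy within $o((\log n/\log\log n)^3)$. This determines the ratio achievable by non-adaptive strategies found with polynomially many queries, up to one $\log\log n$ factor. It is strictly worse than the $O(\log^2 n)$ adaptivity gap of XOS functions.
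\end{abstract}

\section{Introduction}

Consider a company that can afford to survey a few of $n$ sites. Each site holds a random amount of some resource, and a survey reveals the amount. Afterwards a vehicle with a limited range collects as much as it can from the surveyed sites. Which sites should be surveyed? If the amounts were known, this would be an orienteering problem with a budget, for which a constant-factor approximation is available~\cite{GKNR12}. With random amounts we must instead choose a set of sites that is \emph{likely to contain} a good route, and the route will differ from one outcome to the next.

The same question arises when routing is replaced by any other packing problem. We might choose bidders to invite to an auction, or candidates to interview for a team. All of these are instances of \emph{stochastic probing}. Each element has an independent random value with a known distribution, and a cost for probing it. We probe within a budget, and receive some function $f$ of the values seen. In the examples $f$ is monotone and subadditive, but it need not be submodular.

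Gupta, Nagarajan and Singla~\cite{GNS17} set out a two-step program for such problems. First, bound the \emph{adaptivity gap}, the ratio between the best adaptive and the best non-adaptive strategy. Second, find a good non-adaptive strategy in polynomial time. They carried out both steps for submodular functions and for XOS functions given as a short list of linear functions, and conjectured a polylogarithmic gap for all subadditive functions. Li, Liu and Zhang~\cite{LLZ25} proved this conjecture. Their theorem says that a good set exists, which leaves the second step: \emph{if we can solve a problem when the values are known, can we efficiently decide what to probe when they are not?}

The goal of this work is to answer this question for all subadditive objectives under a budget, and to determine how much must be lost.

\subsection{Our Results}

Some assumption on $f$ is needed, since the deterministic problem is a special case of the stochastic one. We assume only that this special case can be approximated. An \emph{$\alpha$-solver} takes known values and arbitrary costs, and returns a set within the budget whose reward is at least $1/\alpha$ times the best possible. A \emph{$\beta$-estimator} evaluates $f$ to within a factor $\beta$. (See \S\ref{sec:prelims} for the formal definitions.) Let $\OPT$ be the expected reward of the best adaptive strategy.

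\paragraph{Subadditive Functions.} Our main result is a black-box reduction from the stochastic problem to the deterministic one.

\begin{theorem}[Reduction]\label{thm:main}
Consider stochastic probing under a budget, with a monotone subadditive objective and independent non-negative values whose distributions are given explicitly. Given an $\alpha$-solver and a $\beta$-estimator, a randomized polynomial-time algorithm finds a feasible non-adaptive strategy with expected reward at least
\[
\OPT \Big/ O\!\left(\alpha\beta\cdot\frac{\log^3 n}{(\log\log n)^2}\right).
\]
\end{theorem}

This class of objectives contains all monotone norms and all monotone XOS functions, of any width. For the survey problem above, $\alpha$ and $\beta$ are constants. The standard way to access a general subadditive function is by value and demand queries, and with these Badanidiyuru, Dobzinski and Oren~\cite[Theorem~5.1]{BDO12} give a $(2+\varepsilon)$-solver. Hence we get the following.

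\begin{corollary}[Demand Queries]\label{cor:demand}
In the setting of Theorem~\ref{thm:main}, polynomially many value and demand queries suffice to find a non-adaptive strategy within $O(\log^3 n/(\log\log n)^2)$ of $\OPT$ in expectation.
\end{corollary}

To our knowledge, no polylogarithmic ratio was known in this model for general XOS functions, even for a cardinality constraint and $0/1$ values. For $0/1$ values the corollary also covers non-monotone functions (see \S\ref{sec:nonmono}).

\paragraph{A Nearly Matching Lower Bound.} The adaptivity gap of XOS functions is $O(\log^2 n)$~\cite{LLZ25}, and their deterministic problem has a constant-factor approximation. So one might expect a constant-factor approximation to the best non-adaptive strategy, as in the submodular case, and a ratio of $O(\log^2 n)$ overall. Both expectations are false.

\begin{theorem}[Lower Bound]\label{thm:lower}
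Consider monotone XOS objectives, $0/1$ values and a cardinality constraint. For infinitely many $n$, any randomized algorithm that makes at most $2^{n^{1/7}}$ value and demand queries, and then outputs a non-adaptive strategy, has approximation ratio $\Omega((\log n/\log\log n)^3)$. This holds even against the best non-adaptive strategy.
\end{theorem}

Thus Corollary~\ref{cor:demand} is tight up to a factor $O(\log\log n)$. So is Theorem~\ref{thm:main}, already for $\alpha=3$ and $\beta=1$.

\paragraph{Competing with Hindsight.} We prove Theorem~\ref{thm:main} against a stronger benchmark, which may look at the values of all other elements before deciding whether to probe a given one. This gives a sparsifier of degree $1/p$, in the sense of Dughmi, Kalayci and Patel~\cite{DKP23}, for every packing problem.

\begin{corollary}[Sparsification]\label{cor:sparse}
Consider maximizing a monotone subadditive function over a downward-closed family whose sets have size at most $\rho$, where each element is active independently with probability $p$. There is a set $S$ of at most $\rho/p$ elements such that the expected optimum over the active elements of $S$ is within $O(\log^3 n/(\log\log n)^2)$ of the expected optimum over all active elements.
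\end{corollary}

\paragraph{Other Probing Constraints.} The adaptivity gaps of~\cite{GNS17,LLZ25} hold for all prefix-closed constraints, whereas our algorithm needs a budget. Some such restriction is necessary. In \S\ref{sec:matroid} we give a partition matroid constraint for which the ratio is $\Omega(n^{1/4})$, even with $2^{n^{1/13}}$ demand queries and calls to an exact deterministic solver for that same constraint.

\subsection{Our Techniques}

There are two standard ways to obtain a non-adaptive strategy. One follows a random path in the optimal decision tree, which we do not have. The other computes marginal probabilities and probes independently according to them. This fails when $f$ rewards only the best of many disjoint groups, since the marginals may be spread over all the groups.

We instead learn a strategy from a \emph{single hindsight solution}. We simulate the values and let the solver find a good set $T$. Probing $T$ is useless, because its elements were merely lucky. So we look for a \emph{container}: a set $C$ that holds much of $T$ and has a short description. There are few such sets, so none of them is much luckier than its expectation. Hence a fresh outcome will also have many good elements in $C$.

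The difficulty is to make these fresh elements valuable \emph{together}. Suppose a random sample from $C$ has low value. We show that then either a sizable piece of $T$ has low value, or a few elements of $T$ define a test that nearly all of $T\cap C$ passes and most of $C$ fails. The test compares the marginal values of an averaged potential, and its analysis is a telescoping sum that does not need submodularity. We replace $C$ by the elements that pass, and repeat. The container cannot shrink for long, and by subadditivity a valuable $T$ cannot consist of a few cheap pieces. So at some point the sample is valuable.

The three logarithms come from the bits needed to name an element, the number of times the container shrinks, and the number of scales in $T$. Our lower bound pays for all three. For the first two we use graphs of symmetric matrices over $\mathbb{F}_2$. These give a set system in which hindsight finds about $\log^2 n$ compatible elements, while any affordable set yields $O(\log\log n)$. For the third we link about $\log n/\log\log n$ scales. The result is a decoy function that is valuable in hindsight wherever one looks, and so hides a planted good strategy from all queries.

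\subsection{Related Work}

Stochastic probing with packing constraints was formulated by Gupta and Nagarajan~\cite{GN13}. For monotone submodular functions the adaptivity gap is $\frac{e}{e-1}$ under matroid constraints~\cite{AN16}. Under prefix-closed constraints it was bounded by $3$ in~\cite{GNS17}, and by the tight value $2$ in~\cite{BSZ19}. For XOS functions of width $W$, the algorithm of~\cite{GNS17} has ratio $O(\log W)$ and takes time polynomial in $W$, which can be exponential in $n$.

Special classes of norms were treated in~\cite{PRS23,KMS24}. Li et al.~\cite{LLZ25} proved gaps of $O(\log^2 n)$ for all monotone norms and $O(\log^3 n)$ for subadditive functions of $0/1$ values. Rubinstein and Singla~\cite{RS26} showed that the former is tight up to $\log\log n$ factors. Much better algorithms are known for specific objectives such as the maximum and top-$k$ sums~\cite{SS21,Liu26}. The general sparsifier of~\cite{DKP23} has a guarantee given by contention resolution, which can be polynomially small for an arbitrary packing problem.

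Several of our ingredients have precedents. Controlling overfitting to a sample by a union bound over small sets is central to the online algorithms for downward-closed constraints~\cite{Rub16,RS17,RS26}. Those algorithms rely on exact optimization conditioned on the elements already chosen, which our oracles do not provide. Fingerprints and containers come from~\cite{KW82,BMS15,ST15}, where they are used to cover independent sets. Refining a model until no simple test separates it from a target set is the idea behind dense model theorems~\cite{RTTV08}.

In the lower bound, planting a solution against demand queries follows~\cite{BDO12}. The tree of scales linked by random codes, and its analysis by the last level at which the strategy is committed, are adapted from~\cite{RS26}. Our count of cliques follows Alon and R\"odl~\cite{AR05}, and random subsets of orthogonality graphs were used for Ramsey bounds in~\cite{CF21}.

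\section{Preliminaries and Notation}\label{sec:prelims}

The ground set is $X$, with $n=|X|$, and $\log$ has base $2$. Element $e$ has a cost $c_e\in[0,1]$ and a random value $\xi_e\ge0$. The values are independent, and their distributions have finite supports and are listed in the input. Let $\Omega_e$ be the support of $\xi_e$ together with $0$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{e\in S}x_e$, and $x_S$ for the vector that agrees with $x$ on $S$ and is zero elsewhere. We abbreviate $I\cup\{t\}$ by $I+t$.

The objective $f:\prod_e\Omega_e\to\R_{\ge0}$ has $f(0)=0$. It is
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item \emph{monotone} if $f(x)\le f(x')$ whenever $x\le x'$, and
\item \emph{subadditive} if $f(x_{A\cup B})\le f(x_A)+f(x_B)$ for all $x$ and all $A,B\sse X$.
\end{itemize}
With $0/1$ values we call $e$ \emph{active} if $\xi_e=1$, and regard $f$ as a set function. It is \emph{monotone XOS} if it is a maximum of non-negative linear functions. This class contains the monotone submodular functions, and is closed under sums and maxima.

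\paragraph{Strategies.} A set $S$ is \emph{feasible} if $c(S)\le1$. An adaptive strategy probes a feasible set $S$ one element at a time, seeing each value as it goes, and receives $f(\xi_S)$. A non-adaptive strategy chooses $S$ independently of $\xi$.

\begin{definition}[hindsight rule]
A \emph{hindsight rule} is a random set $P\sse X$, possibly correlated with $\xi$, for which some $y\in[0,1]^X$ satisfies
\[
\textstyle\sum_e c_ey_e\le1\qquad\text{and}\qquad \Pr[e\in P\mid \xi_e]\le y_e\quad\text{for all } e.
\]
Let $\OPT^+$ be the supremum of $\E[f(\xi_P)]$ over all hindsight rules.
\end{definition}

Whether an adaptive strategy probes $e$ is independent of $\xi_e$. So it is a hindsight rule with $y_e=\Pr[e\text{ is probed}]$, and $\OPT\le\OPT^+$.

\paragraph{Oracles.} An \emph{$\alpha$-solver} is given $x\in\prod_e\Omega_e$ and $d\in\R_{\ge0}^X$. It returns a set $T$ with $d(T)\le1$ and $f(x_T)\ge\frac1\alpha\max_{d(T')\le1}f(x_{T'})$. A \emph{$\beta$-estimator} computes a fixed function $\tilde f$ with $f/\beta\le\tilde f\le f$; this function need not be monotone. A \emph{value query} returns $f(x)$. A \emph{demand query} is given $x$ and non-negative prices $q$, and returns a set $T$ maximizing $f(x_T)-q(T)$. In our lower bounds ties are broken lexicographically, as in~\cite{BDO12}. Oracle calls, arithmetic operations and uniform random numbers take unit time.

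\section{An Algorithm for Subadditive Functions}\label{sec:alg}

The following is the main result of this section.

\begin{theorem}\label{thm:plus}
Theorem~\ref{thm:main} holds with $\OPT^+$ in place of $\OPT$.
\end{theorem}

Theorem~\ref{thm:main} is immediate. For Corollary~\ref{cor:sparse}, let $f(S)$ be the optimum of the packing problem within $S$, which is monotone and subadditive, and set $c_e=p/\rho$. The optimal solution $P$ on the active elements is a hindsight rule with $y_e=\Pr[e\in P]/p$. Now apply Theorem~\ref{thm:plus} with exact oracles.

\paragraph{Proof Idea.} There are three steps. In \S\ref{sec:tokens} we deal with values that are large on their own, discretize the rest, and bound $\OPT^+$ by a problem that the solver can handle. In \S\ref{sec:containers} we define good containers and turn them into strategies. In \S\ref{sec:shrink} we give a procedure that takes a hindsight solution and returns either a good container or a cheap piece of the solution.

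\subsection{Large Values and Tokens}\label{sec:tokens}

\paragraph{Large values.} Let $Y_e=\tilde f(\xi_{\{e\}})$, and consider the fractional knapsack problem
\[
\kappa(z):=\max\Big\{\sum_e y_e\,\E[(Y_e-z)^+] \;:\; y\in[0,1]^X,\ \sum_e c_ey_e\le1\Big\}.
\]
If $\kappa(0)=0$ then $\OPT^+=0$, so assume $\kappa(0)>0$. We have $\kappa(0)-nz\le\kappa(z)\le\kappa(0)$. Starting from $z=\kappa(0)/(n+1)$ and doubling $O(\log n)$ times, we therefore find $\tau>0$ with
\[
\kappa(\tau)\ge\tau\qquad\text{and}\qquad\kappa(2\tau)\le2\tau .
\]
Call a value of $e$ \emph{large} if it makes $Y_e>4\tau$, and \emph{small} otherwise. The value $0$ is small. The next lemma is the usual threshold argument for prophet inequalities~\cite{SC84}.

\begin{lemma}\label{lem:single}
We can find a feasible set $S$ with $\E[f(\xi_S)]\ge\tau/2$.
\end{lemma}
\begin{proof}
Rounding the knapsack solution gives a feasible $S$ with $\sum_{e\in S}\E[(Y_e-\tau)^+]\ge\tau/2$. Let $\eta$ be the probability that $Y_e>\tau$ for some $e\in S$. The reward is at least $\max_{e\in S}Y_e$. We count $\tau$ if some element exceeds $\tau$, and also count its excess if it is the only one. By independence, the expectation is at least $\eta\tau+(1-\eta)\tau/2\ge\tau/2$.
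\end{proof}

\paragraph{Tokens.} Write $\xi_e=Q_e(u_e)$, where the $u_e$ are independent and uniform on $(0,1]$ and each $Q_e$ is non-increasing. Let $\ell=\lceil\log n\rceil$. Element $e$ owns the \emph{tokens} $t=(e,i)$ for $1\le i\le\ell$. This token has
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item \emph{mass} $p_t=2^{-i}$ and \emph{price} $d_t=c_e/p_t$, and
\item \emph{value} $v_t$, the largest small value in $\Omega_e$ that is at most $Q_e(2^{-i})$.
\end{itemize}
Note that $\Pr[\xi_e\ge v_t]\ge p_t$. For a set $A$ of tokens, let $x^A_e$ be the largest value of a token of $e$ in $A$, or $0$ if there is none. Define $F(A)=f(x^A)$ and $\tilde F(A)=\tilde f(x^A)$. Then $F$ is a monotone subadditive set function, and for all $t$ and $A$,
\begin{equation}\label{eq:small}
F(\{t\})\le4\beta\tau\qquad\text{and}\qquad F(A)\le4n\beta\tau.
\end{equation}

A \emph{sample} is the random set $R=\{(e,i):2^{-i}<u_e\le2^{1-i}\}$. It has at most one token of each element, and $\Pr[A\sse R]\le\prod_{t\in A}p_t$ for every $A$. If $t=(e,i)\in R$ and $\xi_e$ is small, then $\xi_e\le v_t$. Define the hindsight value
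\[
H(R):=\max\{F(T): T\sse R,\ d(T)\le\ell\}.
\]
One call to the solver, with values $x^R$ and costs $d_t/\ell$, solves this problem to within a factor $\alpha$.

\begin{lemma}\label{lem:hindsight}
If $h\ge4\beta\tau$ and $\Pr[H(R)>h]\le1/n$, then $\OPT^+\le6h$.
\end{lemma}
\begin{proof}
Fix a hindsight rule $P$ with vector $y$. Generate each $u_e$ from its conditional law given $\xi_e$ using fresh randomness, so that $\Pr[e\in P\mid u_e]\le y_e$. By subadditivity, it suffices to bound the contributions of three kinds of elements of $P$.

Those with large values contribute at most $\sum_e y_e\,\E[\beta Y_e\one(Y_e>4\tau)]\le2\beta\kappa(2\tau)\le h$ in expectation. Those with small values and $u_e\le2^{-\ell}$ number at most one in expectation, so they also contribute at most $h$.

The rest contribute at most $F(A)$, where $A$ is the set of tokens in $R$ owned by elements of $P$. We have $\E[d(A)]\le\sum_e\sum_{i\le\ell}y_e2^{-i}\cdot c_e2^i\le\ell$. Split $A$ into singletons, and keep merging two parts whose total price is at most $\ell$. In the end all parts but one have price more than $\ell/2$, so there are at most $1+2d(A)/\ell$ parts. Each is a singleton or has price at most $\ell$, so it has value at most $h$ when $H(R)\le h$. Using~\eqref{eq:small} when $H(R)>h$, we get $\E[F(A)]\le3h+\frac1n\cdot4n\beta\tau\le4h$.
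\end{proof}

Taking $h=4n\beta\tau$ gives
\begin{equation}\label{eq:crude}
\OPT^+\le24n\beta\tau .
\end{equation}
So Lemma~\ref{lem:single} proves the theorem for bounded $n$, and from now on we assume that $n$ is large.

\subsection{Containers}\label{sec:containers}

Define
\[
D=\frac{\log n}{\log\log n},\qquad K=\lceil100D^2\rceil,\qquad L=\big\lceil\sqrt{\log n}\,\big\rceil .
\]
We will work with hindsight solutions of size $r$, where $K\le r\le n$. For each such $r$ let
\[
s=\lceil r/K\rceil\le 2r/K\qquad\text{and}\qquad m=8Ls .
\]
Uniformly in $r$, we have $m\to\infty$ and
\begin{equation}\label{eq:m}
m/r\le16L/K=o(1/\log n).
\end{equation}
A \emph{container} is a set $C$ of tokens. A \emph{draw} from $C$ picks $t\in C$ with probability $p_t/p(C)$. Let $Z_j$ be the set of tokens seen in the first $j$ of a sequence of independent draws.

\begin{definition}[good container]
A container $C$ is \emph{$(V,r)$-good} if all its tokens have price at most $2\ell/r$, its mass satisfies $p(C)\ge4m$, and $\Pr[F(Z_m)\ge V]\ge2/5$.
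\end{definition}

\begin{lemma}\label{lem:good}
Given a $(V,r)$-good container, we can sample a feasible set $S$ with $\E[f(\xi_S)]\ge V/3$.
\end{lemma}
\begin{proof}
Let $\gamma=4m/p(C)\le1$. Put each element that owns a token of $C$ into $S$ independently with probability $\gamma$. By~\eqref{eq:m},
\[
\E[c(S)]\le\gamma\sum_{t\in C}p_td_t\le8m\ell/r=o(1).
\]
So $S$ is infeasible with probability $o(1)$. In that case we output $\emptyset$ instead.

Let $Z$ be the set of tokens seen in a Poisson number of draws, with mean $2m$. It contains each $t\in C$ independently, with probability at most $\gamma p_t/2$. Consider an element $e$ and a number $v>0$, and let $i$ be least such that $(e,i)$ is in $C$ and has value at least $v$. (If there is no such $i$, then $x^Z_e<v$ always.) Then
\[
\Pr[x^Z_e\ge v]\le\sum_{i'\ge i}\gamma2^{-i'}/2\le\gamma2^{-i}\le\Pr[e\in S\text{ and }\xi_e\ge v].
\]
Both $\xi_S$ and $x^Z$ have independent coordinates, so $\xi_S$ stochastically dominates $x^Z$. The Poisson number is at least $m$ with probability $1-o(1)$. Hence with probability at least $2/5-o(1)\ge1/3$, the set $S$ is feasible and $f(\xi_S)\ge V$.
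\end{proof}

\subsection{Finding a Good Container}\label{sec:shrink}

\paragraph{The potential.} The target $V$ will range over $\mathcal V=\{4\tau\cdot2^j:0\le j\le\ell\}$. Fix $V$ and $r$, and let $\chi(A)=\one(\tilde F(A)\ge V)$. For a non-empty container $C$ and any token set $I$, define
\[
\Phi_C(I):=\frac1m\sum_{j=0}^{m-1}\E\big[\chi(I\cup Z_j)\big].
\]
Adding a draw from $C$ to $I$ just shifts the index $j$ by one. So the average marginal telescopes:
\begin{equation}\label{eq:telescope}
\sum_{t\in C}\frac{p_t}{p(C)}\big(\Phi_C(I+t)-\Phi_C(I)\big)=\frac{\E[\chi(I\cup Z_m)]-\chi(I)}{m}\le\frac1m .
\end{equation}

We estimate $\Phi$ with randomness that is fixed in advance. Choose $n^4$ independent \emph{seeds}, each a sequence of $n$ uniform numbers in $[0,1]$. For any $C$, a seed specifies $n\ge m$ draws from $C$ via the inverse distribution function. Let $\Psi_C(I)$ be the resulting empirical value of $\Phi_C(I)$. Call the seeds \emph{accurate} if $|\Psi_C(I)-\Phi_C(I)|\le\frac1{2n}$ for all $V\in\mathcal V$ and all $r$, $C$ and $I$. There are $2^{O(n\log n)}$ such conditions, and by Hoeffding's inequality each fails with probability at most $2e^{-n^2/2}$. So the seeds are accurate with probability $1-o(1)$.

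\paragraph{The procedure.} Fix an order on the tokens. Algorithm~\ref{alg:shrink} takes a token set $T$ with $d(T)\le\ell$ and $r=|T|\in[K,n]$. We call an iteration of its outer loop a \emph{round}, and the list $B$ the \emph{fingerprint} of that round.

\begin{algorithm}[ht]
\caption{$\Shrink(T,V)$}\label{alg:shrink}
\begin{algorithmic}[1]
\State $C\gets\{t: d_t\le2\ell/r\}$
\While{$p(C)\ge4m$}
  \If{$\Psi_C(\emptyset)\ge1/2$} \Return the container $C$ \EndIf
  \State $I\gets\emptyset$, and $B\gets$ the empty list
  \Loop
    \While{some token $t$ has $\Psi_C(I+t)<\Psi_C(I)$}\label{line:close}
      \State add the first such token to $I$
    \EndWhile
    \If{some $t\in(T\cap C)\setminus B$ has $\Psi_C(I+t)\le\Psi_C(I)+\frac1{4s}$}
      \State add $t$ to $I$, and append $t$ to $B$
      \If{$|B|=s$} \Return the piece $B$ \EndIf
    \Else
      \State exit the inner loop
    \EndIf
  \EndLoop
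  \State $C\gets\{t\in C:\Psi_C(I+t)>\Psi_C(I)+\frac1{4s}\}$\label{line:update}
\EndWhile
\State \Return \textsc{fail}
\end{algorithmic}
\end{algorithm}

Line~\ref{line:close} is needed only because $\tilde f$ may be non-monotone. The tokens it adds are chosen without looking at $T$, so they need not be recorded in the fingerprint.

\begin{lemma}\label{lem:shrink}
Suppose the seeds are accurate.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $\Shrink$ returns a container, it is $(V,r)$-good.
\item If $\Shrink$ returns a piece $B$, then $F(B)\le\beta V$.
\item Each execution of line~\ref{line:update} divides $p(C)$ by at least $L$, and removes fewer than $s$ tokens from $T\cap C$. This line is executed at most $2D$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The conditions on price and mass hold by construction. Since $\Phi_C(\emptyset)\ge2/5$, some $j<m$ has $\Pr[\tilde F(Z_j)\ge V]\ge2/5$. Now use $F(Z_m)\ge F(Z_j)\ge\tilde F(Z_j)$.

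(ii) The potential $\Psi_C(I)$ starts below $1/2$. It rises only when $B$ grows, and then by at most $\frac1{4s}$. So it ends below $3/4$, and $\Phi_C(I)<1$. Hence $\tilde F(I\cup Z_j)<V$ for some $j$ and some outcome of the draws. For that outcome, $F(B)\le F(I\cup Z_j)\le\beta V$.

(iii) When line~\ref{line:update} is reached, all the marginals $\Psi_C(I+t)-\Psi_C(I)$ are non-negative. By~\eqref{eq:telescope}, their mean over a draw from $C$ is at most $1/m+1/n\le2/m$. By Markov's inequality, the tokens with marginal above $\frac1{4s}$ carry at most a fraction $8s/m=1/L$ of the mass. All of $(T\cap C)\setminus B$ survives, and $|B|<s$. Finally, $p(C)$ starts at most $n$, and is at least $4m\ge L$ before each execution. So there are at most $\log n/\log L\le2D$ executions.
\end{proof}

It remains to rule out failure. This is where we use that $T$ lies inside a random sample.

\begin{lemma}\label{lem:nofail}
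Fix accurate seeds and $V\in\mathcal V$. With probability $1-n^{-\omega(1)}$ over the sample $R$, there is no $T\sse R$ with $|T|\ge K$ and $d(T)\le\ell$ on which $\Shrink(T,V)$ fails.
\end{lemma}
\begin{proof}
Fix $r$. Let $\mathcal C_r$ be the family of final containers of failing runs, taken over all token sets $T$ with $|T|=r$ and $d(T)\le\ell$. This family does not depend on $R$.

We first show that $\mathcal C_r$ is small. The initial container depends only on $r$. The container at the start of a round and the fingerprint of the round determine $I$, and hence the next container. So the final container is determined by the sequence of fingerprints. With an end marker after each fingerprint, this is a string of length at most $2Ds\le r/(25D)$ over $n\ell+1$ symbols. Since $n^{1/D}=\log n$,
\[
|\mathcal C_r|\le(n\ell+2)^{r/(25D)}\le n^{2r/(25D)}=(\log n)^{2r/25}.
\]

Now suppose that the run on some $T\sse R$ of size $r$ fails, with final container $C$. At least $r/2$ tokens of $T$ have price at most $2\ell/r$, and so lie in the initial container. By Lemma~\ref{lem:shrink}(iii), $|R\cap C|\ge r/2-2Ds\ge r/4$. On the other hand, every $C\in\mathcal C_r$ has $p(C)<4m$. For a fixed such $C$ and $a=\lceil r/4\rceil$, equation~\eqref{eq:m} gives
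\[
\Pr[|R\cap C|\ge a]\le\frac{p(C)^a}{a!}\le\Big(\frac{16em}{r}\Big)^a\le(\log n)^{-r/4}.
\]
A union bound over $\mathcal C_r$ and over $r\ge K$ bounds the failure probability by $n(\log n)^{-K/6}\le n^{1-16D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plus}}

The algorithm chooses the seeds, and then runs $n$ independent \emph{trials} for each $V\in\mathcal V$. A trial proceeds as follows.
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Simulate a sample $R$. Use the solver to find $T\sse R$ with $d(T)\le\ell$ and $F(T)\ge H(R)/\alpha$.
\item While $|T|\ge K$, call $\Shrink(T,V)$. If it returns a piece, delete the piece from $T$ and continue. If it returns a container, record it and end the trial. If it fails, end the trial.
\end{enumerate}
Finally, apply Lemma~\ref{lem:good} to a recorded container with the largest $V$. If nothing was recorded, output the set from Lemma~\ref{lem:single}. We cut off any call that executes line~\ref{line:update} more than $2D$ times, which never happens with accurate seeds. So the running time is polynomial.

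Let $\Gamma=\alpha\beta K(1+\ln n)=O(\alpha\beta\log^3n/(\log\log n)^2)$.

\begin{claim}\label{clm:peel}
With accurate seeds, a trial that neither fails nor records a container has $H(R)\le\Gamma V$.
\end{claim}
\begin{proof}
Each piece is at least a $1/K$ fraction of the current $T$. So the original $T$ is the union of at most $K\ln n$ pieces and fewer than $K$ single tokens. Each of these has value at most $\beta V$, by Lemma~\ref{lem:shrink}(ii) and~\eqref{eq:small}. Subadditivity gives $F(T)\le\beta K(1+\ln n)V$.
\end{proof}

With accurate seeds the output always has expected reward at least $\tau/2$. So we are done if $\OPT^+\le24\Gamma\tau$. Otherwise, let $V$ be the largest number of the form $4\tau\cdot2^j$, with $j\ge0$, such that $6\Gamma V<\OPT^+$. By~\eqref{eq:crude} it lies in $\mathcal V$. Lemma~\ref{lem:hindsight} with $h=\Gamma V$ shows that $\Pr[H(R)>\Gamma V]>1/n$.

Hence, with probability at least $1-1/e-o(1)\ge1/2$, the seeds are accurate, no trial for $V$ fails (Lemma~\ref{lem:nofail}), and one of these trials has $H(R)>\Gamma V$. By Claim~\ref{clm:peel}, that trial records a container. By Lemma~\ref{lem:good}, the expected reward of the algorithm is at least $V/6\ge\OPT^+/(72\Gamma)$. \qed

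\section{A Lower Bound for XOS Functions}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The notation of \S\ref{sec:alg} is no longer in force. Let $b=2^\lambda$ be a large power of two; we will have $b=\Theta(\log n)$. Set
\[
N=\Big\lfloor\frac{b^2}{64\lambda}\Big\rfloor\qquad\text{and}\qquad J=\Big\lfloor\frac{b}{15\lambda}\Big\rfloor .
\]
We build a decoy function on which every feasible set earns $O(\lambda)$, and use it to hide a set that earns $\Omega(JN)$. We often use the crude bounds $N\le b^2$ and $J\le b$.

\subsection{Flat Sets}

Fix a dimension $\delta\in[b,2b]$, and let $W_\delta=\mathbb F_2^\delta\times\mathbb F_2^\delta$. A subset of $W_\delta$ is \emph{flat} if it lies in the graph $\{(u,Mu):u\in\mathbb F_2^\delta\}$ of some symmetric matrix $M$. Let $\mathsf{flat}(A)$ be the largest size of a flat subset of $A$, capped at $N$. The next two lemmas say that a large random set has a large flat subset, while a sparse sample from a fixed set does not.

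\begin{lemma}\label{lem:flatbig}
A uniformly random set $A\sse W_\delta$ of size $2^\delta/b^4$ has $\mathsf{flat}(A)=N$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Take $m=2^\delta/b^4$ independent uniform points, which are distinct with probability $1-o(1)$. Let $Y$ count the pairs $(M,I)$ where $M$ is symmetric, $I\sse[m]$ has size $N$, and the points indexed by $I$ lie on the graph of $M$.

A point lies on the graph of $M$ with probability $2^{-\delta}$. It lies on the graphs of both $M$ and $M'$ with probability $2^{-\delta-\rho}$, where $\rho=\mathrm{rank}(M-M')$. So for independent uniform pairs $(M,I)$ and $(M',I')$,
\[
\frac{\E[Y^2]}{\E[Y]^2}=\E\big[2^{(\delta-\rho)|I\cap I'|}\big]\le\E\big[(1+Nb^42^{-\rho})^N\big].
\]
For the inequality, expand $\theta^{|I\cap I'|}=\sum_{G\sse I\cap I'}(\theta-1)^{|G|}$ with $\theta=2^{\delta-\rho}\ge1$, and use $\Pr[G\sse I']\le(N/m)^{|G|}$.

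If $\rho>\delta/8$, the quantity inside the last expectation is $1+o(1)$. It is always at most $b^{7N}\le2^{b^2/8}$. A matrix of rank at most $\delta/8$ is the product of a $\delta\times\lfloor\delta/8\rfloor$ matrix and a $\lfloor\delta/8\rfloor\times\delta$ matrix, so there are at most $2^{\delta^2/4}$ of them. Since $M-M'$ is uniform among at least $2^{\delta^2/2}$ symmetric matrices, $\Pr[\rho\le\delta/8]\le2^{-b^2/4}$. Thus the ratio is $1+o(1)$, and $\Pr[Y>0]\ge\E[Y]^2/\E[Y^2]=1-o(1)$.
\end{proof}

\begin{lemma}\label{lem:flatsmall}
Let $A$ contain each $z\in W_\delta$ independently with probability $y_z\le2^{-\delta}/b$, where $\sum_zy_z\le b^5$. Then $\E[\mathsf{flat}(A)]\le81\lambda$.
\end{lemma}
\begin{proof}
Call $(u,v)$ and $(u',v')$ \emph{adjacent} if $u\cdot v'=u'\cdot v$. A flat set is a clique, since its matrix is symmetric. The symmetric matrix $\mathbf H$ with entries $(-1)^{u\cdot v'+u'\cdot v}$ satisfies $\mathbf H^2=4^\delta\,\mathrm{Id}$, so its eigenvalues are $\pm2^\delta$.

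Consider any non-zero weights $y$ with entries in $[0,2^{-\delta}/b]$ and total $|y|$. Then $y^\top\mathbf Hy\le2^\delta\sum_zy_z^2\le|y|/b$, and hence
\[
\sum_{z,z'\text{ adjacent}}y_zy_{z'}=\frac{|y|^2+y^\top\mathbf Hy}{2}\le|y|\cdot\frac{|y|+1/b}{2}.
\]
So some point in the support of $y$ has neighbors of total weight at most $(|y|+1/b)/2$.

Let $\omega_t(\mu)$ be the maximum, over such weights with $|y|\le\mu$, of the sum of $\prod_{z\in G}y_z$ over all cliques $G$ of size $t$. Count the cliques through the point just found, delete that point, and repeat. This gives
\[
\omega_t(\mu)\le\mu\cdot\omega_{t-1}\big((\mu+1/b)/2\big),\qquad\omega_0=1.
\]
With $\mu_i=2^{-i}b^5+1/b$ we get $\omega_t(\mu_0)\le\prod_{i<t}\mu_i$. Here $\mu_i\le b^6$ for all $i$, and $\mu_i\le2/b\le b^{-1/2}$ for $i\ge6\lambda$. So the expected number of cliques of size $80\lambda$ in $A$ is at most $b^{36\lambda-37\lambda}=b^{-\lambda}$. Therefore $\E[\mathsf{flat}(A)]\le80\lambda+Nb^{-\lambda}\le81\lambda$.
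\end{proof}

\subsection{The Decoy Function}

\paragraph{The elements.} There are $J$ \emph{levels}. For $1\le j\le J$ let
\[
s_j=2^b\,b^{15(j-1)}\qquad\text{and}\qquad\delta_j=2b-15\lambda(j-1)\in[b,2b],
\]
so that $s_j2^{\delta_j}=2^{3b}$. Level $j$ consists of $s_j$ \emph{blocks}, each block consists of $b^{11}$ \emph{sheets}, and each sheet has $4^{\delta_j}$ elements. Thus $2^{5b}\le n\le2^{6b}$. An element $e$ of level $j$ has weight $w_e=1/s_j$, and is active with probability $p_e=2^{-\delta_j}/b$. We may probe $k=b^42^{3b}$ elements. Since $w_ep_e=2^{-3b}/b$ on every level, each feasible set $S$ satisfies
\begin{equation}\label{eq:budget}
\sum_{e\in S}w_ep_e\le b^3 .
\end{equation}

\paragraph{Charts.} A \emph{chart} $\varphi$ of level $j$ chooses one sheet in each block of that level, together with a bijection from the sheet to $W_{\delta_j}$. A set of elements \emph{fits} $\varphi$ if it lies in the chosen sheets, and its part in each of them maps to a flat set of size at most $N$. Let $\val_\varphi(U)$ be the largest weight of a subset of $U$ that fits $\varphi$.

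This quantity is an average of $s_j$ terms in $[0,N]$, one for each block. Whenever these terms are independent, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big[\,|\val_\varphi(U)-\E[\val_\varphi(U)]|>1/b\,\big]\le2e^{-s_j/b^6}.
\end{equation}

\paragraph{The tree.} We build a tree of depth $J$. Each node at depth $j-1$ holds $3n$ independent uniformly random charts of level $j$. It has one child for each pair $(\varphi,T)$, where $\varphi$ is one of its charts and $T$ fits $\varphi$. A root-leaf path is thus a sequence $(\varphi_1,T_1),\dots,(\varphi_J,T_J)$. The decoy is the monotone XOS function
\[
g(U):=\max_{\text{root-leaf paths}}\ \sum_{j=1}^Jw(U\cap T_j)\ \le\ JN .
\]
We identify charts by their positions in the tree. So a chart of level $j$ determines the set $T_1\cup\dots\cup T_{j-1}$ above it, which we call its \emph{history}.

If we index each $T$ by its images in $W_{\delta_j}$, the shape of the tree is not random. A node at depth $j-1$ has at most $3n\cdot2^{5bNs_j}\le2^{b^3s_j/4}$ children. Since $s_j=b^{15}s_{j-1}$ and $s_1=2^b$, it follows that
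\begin{equation}\label{eq:count}
\text{the tree has at most }2^{s_j/b^{12}}\text{ charts of level }j.
\end{equation}

For a set $U$, let $\pi_j(U)$ be the fraction of the sheets of level $j$ that contain at least $2^{\delta_j}/b^4$ elements of $U$. Let $\pi(U)=\sum_j\pi_j(U)$.

\begin{lemma}\label{lem:tree}
The charts can be chosen so that both of the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Any two charts of level $j$ choose the same sheet in at most $2s_j/b^{11}$ blocks.
\item For every $U\sse X$, we have $g(U)\ge N\pi(U)/2-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each holds with probability $1-o(1)$. By a Chernoff bound, a given pair of charts violates (i) with probability at most $e^{-s_j/(3b^{11})}$. Now take a union bound using~\eqref{eq:count}.

For (ii), fix $U$ and a node at depth $j-1$. By Lemma~\ref{lem:flatbig}, a random chart has $\E[\val_\varphi(U)]\ge N\pi_j(U)/2$. By~\eqref{eq:hoeff}, it has $\val_\varphi(U)\ge N\pi_j(U)/2-1/b$ with probability at least $1/2$. So the node lacks such a chart with probability at most $2^{-3n}$. There are $2^n$ sets and at most $2^n$ internal nodes. Hence with probability $1-o(1)$, every internal node has such a chart for every $U$. Walk down from the root, always taking such a chart and the heaviest subset of $U$ that fits it. This path proves (ii).
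\end{proof}

Fix such a choice of charts. By (ii) the decoy is large on every set that is dense in many sheets. Nevertheless it is useless for non-adaptive probing.

\begin{lemma}\label{lem:decoy}
Let $S$ be a feasible set and $A$ its set of active elements. Then $\E[g(A)]=O(\lambda)$.
\end{lemma}
\begin{proof}
The \emph{load} of a sheet is the expected number of elements of $A$ in it. By~\eqref{eq:budget}, the loads on level $j$ sum to at most $b^3s_j$. Call a sheet \emph{heavy} if its load is at least $1/b$; level $j$ has at most $b^4s_j$ heavy sheets. Call a chart of level $j$ \emph{aligned} if it chooses at least $s_j/b^3$ heavy sheets.

\emph{Few charts are aligned.} Suppose level $j$ had $t=2b^7$ aligned charts. By Lemma~\ref{lem:tree}(i), the number of heavy sheets they choose would be at least
\[
t\cdot\frac{s_j}{b^3}-\frac{t^2}{2}\cdot\frac{2s_j}{b^{11}}=(2b^4-4b^3)s_j>b^4s_j,
\]
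a contradiction. So there are at most $2b^8$ aligned charts in all. Let $G$ be the union of their histories. This set does not depend on $A$, and $w(G)\le2b^{11}$. As every $p_e\le2^{-b}$, we get $\E[w(A\cap G)]=o(1)$.

\emph{No chart gives much.} If $\varphi$ is not aligned, then $\E[\val_\varphi(A)]\le N/b^3+1/b\le2/b$. For an arbitrary chart, at most $s_j/b^2$ of its sheets have load above $b^5$, and these contribute at most $N/b^2\le1$. Lemma~\ref{lem:flatsmall} applies to the other sheets, so $\E[\val_\varphi(A)]\le81\lambda+1$. By~\eqref{eq:hoeff} and~\eqref{eq:count}, with probability at least $1-2^{-b}$ no chart in the tree exceeds its expectation by more than $1/b$.

Assume this event, and consider any root-leaf path. Let $j$ be the last level at which its chart is aligned, if there is one. The levels before $j$ contribute at most $w(A\cap G)$. Level $j$ contributes at most $81\lambda+2$. Every remaining level contributes at most $3/b$. Hence $g(A)\le w(A\cap G)+81\lambda+5$. Outside the event we use $g\le b^3$, and the lemma follows.
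\end{proof}

\begin{remark}
\textnormal{The decoy also shows that $\OPT^+$ can exceed the best non-adaptive reward by a factor $\Omega((\log n/\log\log n)^3)$. Let $A$ be the set of all active elements, and $P$ the active elements on the best path. A Chernoff bound gives $\E[\pi(A)]\ge J/2$, so $\E[g(P)]=\Omega(JN)$ by Lemma~\ref{lem:tree}(ii). Moreover $\sum_{e\in P}1/p_e=b2^{3b}w(P)\le k$, so $P$ is a hindsight rule.}
\end{remark}

\subsection{Hiding a Good Strategy}

We first give a condition under which a query cannot see a planted function.

\begin{lemma}\label{lem:mask}
Let $w\in(0,1]^X$, and let $g(U)$ be the largest weight of a subset of $U$ in some downward-closed family. Let $h$ be monotone, with $h(\emptyset)=0$ and $h(S+e)\le h(S)+w_e$. For $\theta\ge2$ define
\[
f_0(S)=\theta\cdot\one(S\ne\emptyset)+4g(S)\qquad\text{and}\qquad f_1(S)=\max\{f_0(S),h(S)\}.
\]
Call $U$ \emph{masked} if $h(U)\le2g(U)+\theta-2$. Then $f_0$ and $f_1$ give the same answer to a value query on a masked set. They also give the same answer to a demand query with prices $q$, provided $U=\{e:q_e\le w_e\}$ is masked.
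\end{lemma}
\begin{proof}
A masked set has $h(U)\le f_0(U)$, which settles value queries. For a demand query, every $S$ satisfies
\[
h(S)-q(S)\le h(U)+w(S\setminus U)-q(S\setminus U)\le h(U),
\]
and the last inequality is strict if $S\not\sse U$.

Suppose $U\ne\emptyset$. Take the subset of $U$ that attains $g(U)$, or any single element of $U$ if $g(U)=0$. Its utility under $f_0$ is at least $\theta-1+3g(U)>h(U)$. If instead $U=\emptyset$, then $h(S)-q(S)<0$ for every non-empty $S$, while $\emptyset$ has utility $0$. In both cases a set with $h(S)>f_0(S)$ is optimal for neither function. So the two functions have the same optimal sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independently in each block of level $j$, choose a uniformly random sheet and a uniformly random set of $Nb2^{\delta_j}$ elements in it. Let $S^\star$ be the union of these sets over all blocks and levels. Then $|S^\star|=JNb2^{3b}\le k$. Define the monotone submodular function
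\[
h(U):=\sum_{j=1}^J\frac1{s_j}\sum_{\text{blocks }B\text{ of level }j}\min\{N,\,|U\cap S^\star\cap B|\}.
\]
Take $f_0$ and $f_1$ from Lemma~\ref{lem:mask}, with our decoy $g$ and $\theta=6$. Both are monotone XOS functions.

The number of active elements of $S^\star$ in a block is binomial with mean $N$. Its minimum with $N$ has expectation at least $N-\sqrt N\ge N/2$. So probing $S^\star$ earns at least $JN/2$ under $f_1$.

Next fix a set $U$, and consider the randomness of $S^\star$. Suppose the sheet chosen in some block of level $j$ has fewer than $2^{\delta_j}/b^4$ elements of $U$. Then the expected number of them in $S^\star$ is at most $N/b^3\le1/b$. Hence $\E[h(U)]\le N\pi(U)+1$. The blocks are independent, and the squares of the ranges of their terms sum to $\sum_jN^2/s_j\le2b^4/2^b$. By Hoeffding's inequality and Lemma~\ref{lem:tree}(ii), with probability at least $1-e^{-2^b/b^4}$ we have
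\[
h(U)\le N\pi(U)+2\le2g(U)+4 ,
\]
which says that $U$ is masked.

Now fix the coins of the algorithm and run it on $f_0$. Its queries and its output $S$ do not depend on $S^\star$. It makes at most $2^{n^{1/7}}$ queries, and $n^{1/7}\le2^{6b/7}$. By Lemma~\ref{lem:mask} and a union bound, the run on $f_1$ is identical with probability at least $1-2^{-b}$. Since $f_1=O(b^3)$, the other case adds $o(1)$ to the expected reward.

Let $A$ be the set of active elements of $S$. Each element lies in $S^\star$ with probability at most $b^32^{-b}$, so~\eqref{eq:budget} gives $\E[h(A)]\le b^62^{-b}$. By Lemma~\ref{lem:decoy}, $\E[f_0(A)]=O(\lambda)$. Averaging over the coins, there is a fixed $S^\star$ for which the algorithm earns $O(\lambda)$ on $f_1$. Its ratio is therefore
\[
\Omega(JN/\lambda)=\Omega(b^3/\lambda^3)=\Omega\big((\log n/\log\log n)^3\big).\qedhere
\]
\end{proof}

\section{Conclusions}

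We saw that under a budget, stochastic probing with any monotone subadditive objective reduces to its deterministic version with a polylogarithmic loss. With polynomially many value and demand queries, the best ratio for non-adaptive strategies lies between $\Omega(\log^3n/(\log\log n)^3)$ and $O(\log^3n/(\log\log n)^2)$. We leave the remaining factor of $\log\log n$ open.

Our lower bound applies only to algorithms that output a non-adaptive strategy. Can an efficient \emph{adaptive} algorithm do better for all subadditive functions? It would also be interesting to handle matroid probing constraints. By \S\ref{sec:matroid} a solver for the given matroid is not enough, but a solver for all matroids might be.

{\small
\begin{thebibliography}{GKNR12}

\bibitem[AN16]{AN16} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Science}, 62(8), 2016.

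\bibitem[AR05]{AR05} N.~Alon and V.~R\"odl. Sharp bounds for some multicolor Ramsey numbers. \emph{Combinatorica}, 25(2), 2005.

\bibitem[BDO12]{BDO12} A.~Badanidiyuru, S.~Dobzinski, and S.~Oren. Optimization with demand oracles. In \emph{EC}, 2012. Theorem numbers refer to arXiv:1107.2869.

\bibitem[BMS15]{BMS15} J.~Balogh, R.~Morris, and W.~Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28(3), 2015.

\bibitem[BSZ19]{BSZ19} D.~Bradac, S.~Singla, and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In \emph{APPROX/RANDOM}, 2019.

\bibitem[CF21]{CF21} D.~Conlon and A.~Ferber. Lower bounds for multicolor Ramsey numbers. \emph{Advances in Mathematics}, 378, 2021.

\bibitem[DKP23]{DKP23} S.~Dughmi, Y.~H. Kalayci, and N.~Patel. On sparsification of stochastic packing problems. In \emph{ICALP}, 2023. arXiv:2211.07829.

\bibitem[GKNR12]{GKNR12} A.~Gupta, R.~Krishnaswamy, V.~Nagarajan, and R.~Ravi. Approximation algorithms for stochastic orienteering. In \emph{SODA}, 2012.

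\bibitem[GN13]{GN13} A.~Gupta and V.~Nagarajan. A stochastic probing problem with applications. In \emph{IPCO}, 2013.

\bibitem[GNS17]{GNS17} A.~Gupta, V.~Nagarajan, and S.~Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In \emph{SODA}, 2017. arXiv:1608.00673.

\bibitem[KMS24]{KMS24} T.~Kesselheim, M.~Molinaro, and S.~Singla. Supermodular approximation of norms and applications. In \emph{STOC}, 2024.

\bibitem[KW82]{KW82} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41(2), 1982.

\bibitem[Liu26]{Liu26} Y.~Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

\bibitem[LLZ25]{LLZ25} J.~Li, Y.~Liu, and Y.~Zhang. Adaptivity gaps for stochastic probing with subadditive functions. In \emph{FOCS}, 2025.

\bibitem[PRS23]{PRS23} K.~Patton, M.~Russo, and S.~Singla. Submodular norms with applications to online facility location and stochastic probing. In \emph{APPROX/RANDOM}, 2023.

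\bibitem[RS17]{RS17} A.~Rubinstein and S.~Singla. Combinatorial prophet inequalities. In \emph{SODA}, 2017.

\bibitem[RS26]{RS26} A.~Rubinstein and S.~Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

\bibitem[RTTV08]{RTTV08} O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In \emph{FOCS}, 2008.

\bibitem[Rub16]{Rub16} A.~Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. In \emph{STOC}, 2016.

\bibitem[SC84]{SC84} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 12(4), 1984.

\bibitem[SS21]{SS21} D.~Segev and S.~Singla. Efficient approximation schemes for stochastic probing and prophet problems. In \emph{EC}, 2021.

\bibitem[ST15]{ST15} D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Inventiones Mathematicae}, 201(3), 2015.

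\end{thebibliography}
}

\appendix

\section{Non-Monotone Functions}\label{sec:nonmono}

Suppose the values are $0/1$, and $f$ is non-negative and subadditive but not monotone. As in~\cite{GNS17}, a strategy may keep any subset of the active elements it finds. Its objective is then $f^{\max}(S)=\max_{T\sse S}f(T)$, which is monotone and subadditive.

With non-negative prices, a demanded set for $f$ is also a demanded set for $f^{\max}$. To evaluate $f^{\max}(S)$, make a demand query with zero prices on $S$ and prohibitive prices elsewhere, followed by a value query. Hence Corollary~\ref{cor:demand} applies to $f^{\max}$, using only queries to $f$.

\section{A Polynomial Lower Bound for a Partition Matroid}\label{sec:matroid}

Consider $0/1$ values and a downward-closed probing constraint $\mathcal F$. An \emph{exact solver for $\mathcal F$} takes costs $d\ge0$ and returns the lexicographically first set maximizing $f(T)$ subject to $T\in\mathcal F$ and $d(T)\le1$. Elements can be excluded by giving them cost above $1$.

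\begin{theorem}
For infinitely many $n$ there is a partition matroid $\mathcal F$ with the following property. Suppose a randomized algorithm makes at most $2^{n^{1/13}}$ value queries, demand queries and calls to an exact solver for $\mathcal F$, and then outputs a non-adaptive strategy. Then on some monotone XOS objective it is a factor $\Omega(n^{1/4})$ worse than the best non-adaptive strategy.
\end{theorem}
\begin{proof}
Let $a$ be a large integer, $k=a^4$ and $n=k^3$. There are $k$ parts of size $k^2$, and we may probe $k$ elements from each part. Every element is active with probability $1/k$. Let $S^\star$ consist of $k$ uniformly random elements from each part. Define
\[
g(U)=\min\Big\{k,\ \max_{\text{parts }B}|U\cap B|\Big\}\qquad\text{and}\qquad h(U)=\min\{k,|U\cap S^\star|\}.
\]
Take $f_0$ and $f_1$ from Lemma~\ref{lem:mask}, with unit weights and $\theta=4a$. For a fixed $U$ we have $\E|U\cap S^\star|=|U|/k\le\max_B|U\cap B|$. By a Chernoff bound for sampling without replacement, with probability at least $1-e^{-a/3}$,
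\begin{equation}\label{eq:part}
h(U)\le2g(U)+a .
\end{equation}
Such a set is masked, which handles value and demand queries.

Consider a solver call with costs $d$. Suppose that~\eqref{eq:part} holds for each of the sets $U_t=\{e:d_e\le\min\{1,2/t\}\}$, where $1\le t\le k$. Let $T$ satisfy $d(T)\le1$ and $h(T)=t\ge1$. At least $t/2$ elements of $T\cap S^\star$ lie in $U_t$, so $g(U_t)\ge t/4-a/2$. Let $T'$ consist of $\max\{1,\lceil t/4-a/2\rceil\}$ elements of $U_t$ from a single part. Then $T'\in\mathcal F$ and $d(T')\le1$, while $f_0(T')\ge4a+t-2a>h(T)$. So a set with $h(T)>f_0(T)$ is never optimal, and the solver answers identically for $f_0$ and $f_1$.

Fix the coins and run the algorithm on $f_0$, obtaining an output $S$. The run on $f_1$ differs with probability at most $k2^{n^{1/13}}e^{-a/3}=o(1/k)$, and $f_1=O(k)$. Let $A$ be the set of active elements of $S$. Then $g(A)$ is at most the maximum of $k$ binomial variables with mean at most $1$, so $\E[g(A)]=O(\log k)$. Also $\E[h(A)]\le|S|/k^2\le1$. Hence for some $S^\star$ the algorithm earns $O(a)$ on $f_1$. Probing $S^\star$ earns at least $k/2$, so the ratio is $\Omega(a^3)=\Omega(n^{1/4})$.
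\end{proof}

\end{document}
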